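\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Pool}{Pool}
\DeclareMathOperator{\blk}{bl}

\title{The Sample Compression Conjecture Fails\\ for Measurable and for Definable Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample compression conjecture asserts that every hypothesis space of VC-dimension $d$ has a labeled sample compression scheme of size $O(d)$. We show that it is false once the reconstructor is required to be measurable, which is the standard assumption for deriving generalization from compression. Our main result is a Borel hypothesis space of VC-dimension at most $d$ on which every measurable scheme must retain $\Omega(d^{7/6}/\log^{7/3}d)$ examples, whatever finite amount of side information it uses. The same bound holds for reconstructors that respect the symmetries of the space, and hence for first-order definable ones. On finite spaces it holds for local reconstructors, and for the voting method behind the recent near-quadratic upper bound. The proof builds one finite gadget and glues copies of it along the clique separators of a chordal graph. The conjecture for unrestricted reconstructors remains open.
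\end{abstract}

\section{Introduction}
We study how many examples of a labeled sample must be kept in order to recover all of its labels. In a \emph{labeled sample compression scheme} (LSCS), a compressor selects a few examples and a few extra bits, and a reconstructor turns them into a classifier that agrees with the whole sample \citep{LW}. \citet{FW} conjectured that size $O(d)$ is always possible, where $d$ is the VC-dimension. The conjecture drives much of the work on specific hypothesis spaces, including that of \citet{BCET} on monophonic halfspaces of graphs. For general spaces, \citet{MY} obtained size $2^{O(d)}$, and \citet{Cai} recently obtained $O(d^2\log^2d)$. To our knowledge, all known lower bounds for general schemes are linear.

In this work we prove a polynomially superlinear lower bound under a mild regularity assumption on the reconstructor. The interest of compression for learning is that it implies generalization. That argument computes the probability that a classifier, reconstructed from some random examples, fits the remaining ones. It therefore assumes that the reconstructor is a measurable function of the retained examples and of the test point. This assumption alone turns out to rule out linear size. The compressor may be arbitrary, and the reconstructed classifier need not belong to the space.

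\begin{theorem}[Superlinear lower bound]\label{thm:main}
There is a constant $c>0$ such that, for every sufficiently large $d$, some Borel hypothesis space of VC-dimension at most $d$ has the following property. Every LSCS whose reconstructor is measurable or invariant retains more than $c\,d^{7/6}/\log^{7/3}d$ examples on some sample. This holds for every finite set of side information.
\end{theorem}

\subsection{Contributions}
\begin{description}[leftmargin=0in,itemsep=2pt]
\item[A finite gadget, and a lower bound for voting] (Section~\ref{sec:gadget}).
This is the combinatorial core. We construct an ordered family of labelings of dimension $\widetilde O(m^{6/7})$, and attach to every set $T$ of at most $m$ points a further point $j(T)$. Any labeling that is positive at $j(T)$ can be replaced by an earlier one that agrees with it on $T$; see Theorem~\ref{thm:gadget}. \citet{Cai} reconstruct by a weighted vote among the first hypotheses, in an arbitrary fixed order, that realize the labelings of the retained points. Corollary~\ref{cor:vote} shows that this method cannot reach linear size.

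\item[Gluing without increasing the dimension] (Sections~\ref{sec:blocks} and~\ref{sec:vc}).
We glue copies of the gadget so that they form the maximal cliques of a chordal graph and carry an invariant probability measure. Each copy defines a hypothesis, obtained by propagating labels through clique separators. The VC-dimension of the resulting space is still $\widetilde O(m^{6/7})$; see Theorem~\ref{thm:vc}.

\item[Lower bounds for measurable, definable and local schemes] (Section~\ref{sec:lower}).
An averaging argument over the copies proves Theorem~\ref{thm:main}. It also gives \emph{finite} spaces that need superlinear size for all local reconstructors, which consult the space only on the retained points and the test point; see Corollary~\ref{cor:local}.
\end{description}

\subsection{Discussion and related work}
We do not refute the conjecture for unrestricted reconstructors. By the compactness theorem of \citet{BL}, that version reduces to finite spaces, where measurability is vacuous. Our results say that a proof of it would have to use the space in a global and symmetry-breaking way, and that the schemes it gives on infinite domains could not always be measurable. Measurability in the compactness theorem was studied by \citet{Kal}.

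Our restrictions do allow bounded size. \citet{EK} gave first-order definable reconstructors for all spaces of finite VC-dimension. Theorem~\ref{thm:main} shows that the number of parameters in such uniform definitions of types over finite sets cannot be linear in $d$. The shattering rule of \citet[Lemmas 3.3 and 3.5]{Che}, applied within the sample, yields a local scheme of size $2^{O(d)}$, and local schemes on Borel spaces are measurable.

Earlier negative results concern other settings. \citet{PT} showed that unlabeled schemes may need more than $d$ points. Partial and multiclass spaces may have no scheme of bounded size \citep{AHHM,Pab}. \citet{CCHMY} ruled out a proof of the conjecture by embedding into extremal spaces.

Several of our tools are borrowed. Digraphs of large girth in which all small sets are dominated were constructed by \citet{Anb}; we include a direct construction because we need a bound on their size. We use Maurey's sampling argument \citep{Pis}. The finite acyclic groups, and the passage from them to chordal graphs, are due to \citet{Otto}. Balanced clique separators go back to \citet{GRE}. Finally, \citet{BCET} compress monophonic halfspaces using the fact that convex sets meet the rest of the graph along cliques \citep{Duc}. Lemma~\ref{lem:region} is an instance of the same fact, which we use to limit the information that passes from one part of a graph to another.

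\section{Preliminaries}\label{sec:prelim}
\paragraph{Hypothesis spaces and compression.}
A \emph{hypothesis space} is a family $\cC$ of subsets of a set $V$. It is \emph{Borel} if $V$ is a standard Borel space and $\cC=\{c_u:u\in\Omega\}$, where $\Omega$ is standard Borel and $\{(u,x):x\in c_u\}$ is Borel. A \emph{sample} is a finite set $S\subseteq V\times\{-,+\}$. It is \emph{realizable} if some hypothesis contains its positive points and avoids its negative ones.

A \emph{reconstructor of size $k$}, with a finite set $I$ of side information, is a map
\[
\beta\colon (V\times\{-,+\})^{\le k}\times I\times V\to\{-,+\}.
\]
It \emph{serves} $S$ if there are a list $\sigma$ of at most $k$ examples of $S$ and an $\iota\in I$ such that $\beta(\sigma,\iota,x)=y$ for all $(x,y)\in S$. An LSCS of size $k$ amounts to a reconstructor that serves every realizable sample. We do not charge for $I$.

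The reconstructor is \emph{measurable} if $\beta$ is universally measurable, for instance Borel. An \emph{automorphism} is a permutation of $V$ that preserves $\cC$. The reconstructor is \emph{invariant} if, for some finite set of points and hypotheses, it is preserved by all automorphisms that fix these. This includes every $\beta$ that is first-order definable, with parameters, from the relation $x\in c$. It is \emph{local} if its value on examples $(x_1,y_1),\dots,(x_n,y_n)$ and test point $x$ depends only on $\iota$, on the labels, and on the set of patterns that $\cC$ realizes on $(x_1,\dots,x_n,x)$. Local reconstructors are invariant. On a Borel space they are also measurable, because realizing a given pattern is an analytic condition. See \citet{Kec} for standard facts on Borel sets.

\paragraph{Graphs.}
Graphs may be infinite. For a vertex set $C$, let $N(C)$ be the set of vertices outside $C$ with a neighbor in $C$. A graph is \emph{chordal} if it has no induced cycle of length at least four.

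\begin{lemma}\label{lem:chordal}
Let $\Gamma$ be a chordal graph.
\begin{enumerate}[(1),nosep]
\item A vertex outside an induced path that is adjacent to both of its ends is adjacent to all of its vertices.
\item If $\Gamma$ is finite, then for every family of pairwise intersecting connected vertex sets there is a clique that meets them all.
\end{enumerate}
\end{lemma}
Part (1) is immediate. Part (2) follows from the existence of clique trees \citep{Gav} and the Helly property of subtrees.

\paragraph{Notation and a tail bound.}
Logarithms are binary. For a nonnegative vector $a$ we write $|a|$ for the sum of its entries. We use the following form of the Chernoff bound. If $Z$ is a sum of independent indicators, then
\begin{equation}\label{eq:chernoff}
\Pr[Z\ge z]\le 2^{-z}\qquad\text{for all } z\ge 6\,\mathbb E Z .
\end{equation}
Throughout, $r$ is a sufficiently large integer and $m=r^7$.

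\section{A finite gadget}\label{sec:gadget}
This section proves our main technical result. It concerns labelings with three values, of which $*$ will later mean ``uncontrolled''.

\begin{theorem}[The gadget]\label{thm:gadget}
There are a finite set $Y$ of \emph{names} with $|Y|>m+1$, a name $j(T)\notin T$ for every $T\subseteq Y$ with $|T|\le m$, and a linearly ordered family $(\cD,\prec)$ of labelings $Y\to\{0,1,*\}$ containing the constant labeling $\one$, such that:
\begin{enumerate}[(1),nosep]
\item if $h\in\cD$ and $h(j(T))=1$, then some $h'\prec h$ agrees with $h$ on $T$ and has $h'(j(T))=*$;
\item every $h\in\cD$ takes the value $*$ at most $8r^5$ times;
\item $\cD$ has at most $2^{L}$ restrictions to any set of at most $2m^2$ names, where $L=O(r^6\log^2r)$.
\end{enumerate}
\end{theorem}

For a finite ordered hypothesis space, let $\Pool(T)$ be the set of hypotheses that are the first to realize some labeling of some subset of $T$.

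\begin{corollary}[Voting needs superlinear size]\label{cor:vote}
There is a finite ordered hypothesis space on $Y$, of VC-dimension $O(m^{6/7}\log^2m)$ and containing $Y$ itself, such that for every $T$ with $|T|\le m$ no member of $\Pool(T)$ contains $j(T)$. Hence no weighted vote over $\Pool(T)$ agrees with the all-positive sample.
\end{corollary}
\begin{proof}
Take the sets $h^{-1}(1)$ for $h\in\cD$, each ordered by the earliest $h$ that gives it. By (3), the VC-dimension is at most $L$. If a hypothesis contains $j(T)$, then (1) gives an earlier one with the same trace on $T$, so it is not in $\Pool(T)$.
\end{proof}

The idea of the construction is as follows. A name is labeled $1$ while its \emph{score} is below a random threshold. Moving to an earlier labeling advances a clock, which raises all scores. To keep their label, some names of $T$ then need \emph{exemptions}. An exemption deposits mass that is seen by $j(T)$ and, with decaying weight, by the descendants of $j(T)$. So if $j(T)$ is still labeled $1$, then little mass is visible from $T$. Since the thresholds are random, few constraints on $T$ can then be tight, and the labels on $T$ can be reproduced by a sparse solution. We use the parameters
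\[
t=r^5,\quad \eta=\frac{\log m}{r^2},\quad \eps=\frac8m,\quad \kappa=54r,\quad \ell=2\kappa,\quad \gamma=24\kappa^2,\quad \delta=\frac{\eps\,e^{-\kappa}}3 .
\]
For large $r$ they satisfy $\eps\le\eta\le1/r$ and $3/\delta\le2^\ell$.

\subsection{Cores and their weights}
\begin{lemma}\label{lem:digraph}
There is a digraph $\Delta$ with at most $2^{(\gamma+1)m^{\gamma+1}}$ vertices that has no closed walk of length between $1$ and $\gamma$, and in which any at most $m$ vertices have a common out-neighbor.
\end{lemma}
\begin{proof}
A vertex is a tuple $(A_0,\dots,A_\gamma)$ of subsets of $[m^{\gamma+1}]$ with $|A_0|=1$, and with $|A_k|\le m^k$ and $A_0\cap A_k=\varnothing$ for $k\ge1$. There is an arc from $A$ to $A'$ if $A_k\subseteq A'_{k+1}$ for all $k<\gamma$. A closed walk of length $k\le\gamma$ through $A$ would give $A_0\subseteq A_k$. Given at most $m$ vertices, let $A'_{k+1}$ be the union of their sets $A_k$. These unions have fewer than $m^{\gamma+1}$ elements in total, so $A'_0$ can be chosen outside them.
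\end{proof}

Let $U$ be the vertex set of $\Delta$. A \emph{core} is a tuple $p=(v_p,B_1(p),\dots,B_\ell(p))$, where $v_p\in U$ and $B_k(p)$ is a set of at most $m^k$ vertices, each having a walk of length $k$ to $v_p$. For $v\in U$, set $w_p(v)=2^{-k}$ if $k$ is the least index with $v\in B_k(p)$, and $w_p(v)=0$ if there is none.

Let $A$ be a set of at most $m$ cores. Define $\omega_A(v)=1$ if $v=v_p$ for some $p\in A$, and $\omega_A(v)=\max_{p\in A}w_p(v)$ otherwise, with $\omega_\varnothing=0$. The \emph{load} on $A$ of a vector $\mu\in\R_{\ge0}^U$ is $\langle\omega_A,\mu\rangle$. We fix a \emph{successor} core $q=q(A)$ as follows: $v_q$ is a common out-neighbor of the $v_p$ for $p\in A$, and
\[
B_1(q)=\{v_p:p\in A\},\qquad B_{k+1}(q)=\bigcup_{p\in A}B_k(p)\quad(1\le k<\ell).
\]
From the definition and the absence of short closed walks, we get
\begin{equation}\label{eq:succ}
\omega_A(v)\le 2w_q(v)+2^{-\ell}\ \ (v\in U),\qquad q\notin A,\qquad w_p(v_q)=0\ \ (p\in A).
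\end{equation}

Exemptions raise other scores, which calls for further exemptions. The next lemma bounds this cascade.

\begin{lemma}\label{lem:cascade}
For every set $A'$ of at most $\kappa t$ cores there is $b\in\R_{\ge0}^{A'}$ with $|b|\le2te^\kappa$ and
\[
b_p=1+\frac1t\sum_{p'\in A'}b_{p'}\,w_p(v_{p'})\qquad\text{for all }p\in A'.
\]
\end{lemma}
\begin{proof}
Draw an arc from $p'$ to $p$ if $w_p(v_{p'})>0$. This digraph has no closed walk with between $1$ and $12\kappa$ arcs, because $12\kappa\ell=\gamma$. Hence a walk with $k\le6\kappa$ arcs repeats no vertex. It is also determined by its vertex set, since two such walks that visit two vertices in opposite orders give a short closed walk. So there are at most $\binom{\kappa t}{k+1}$ such walks.

Let $\mathsf M$ be the matrix with entries $w_p(v_{p'})/t$, and let $|\mathsf M^k|$ be the sum of the entries of $\mathsf M^k$. For $0\le k\le 6\kappa$ we obtain $|\mathsf M^k|\le t\kappa^{k+1}/(k+1)!$. In particular $|\mathsf M^{6\kappa}|\le t2^{-6\kappa}\le1/2$. The sum of entries is submultiplicative on nonnegative matrices, so $\sum_{k\ge0}|\mathsf M^k|\le2\sum_{k<6\kappa}|\mathsf M^k|\le2te^\kappa$. Take $b=\sum_{k\ge0}\mathsf M^k\one$.
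\end{proof}

\subsection{Thresholds and names}
Let $A$ be a set of at most $m$ cores. A vector $s\in\R^A$ is \emph{admissible} if $s(p)=\theta+\langle w_p,\mu\rangle$ for some $\theta\in[0,3]$ and some $\mu\ge0$ of load at most $7$ on $A$. A function $\tau$ from the cores to $(0,1]$ is \emph{generic for $A$} if
\begin{equation}\label{eq:generic}
|\{p\in A:|s(p)-\tau(p)|\le\xi\}|\le24\,\xi m\qquad\text{for all admissible $s$ and }\xi\in\{\eta,2/r\}.
\end{equation}

\begin{lemma}\label{lem:generic}
There are an integer $f$ with $\log f=O(r^2\log m)$ and functions $\tau_1,\dots,\tau_M$, where $M=(m+2)f$, such that for every $A$ at most $f$ of them fail to be generic for $A$.
\end{lemma}
\begin{proof}
Fix $A$. An admissible vector is $10$ times a convex combination of the vectors $0$, $\one$, and $(w_p(v)/\omega_A(v))_{p\in A}$ for $v\in\supp\omega_A$. These are at most $m^{\ell+2}$ vectors of $[0,1]^A$. Sample $\lceil50\ln(4m)/\eta^2\rceil$ of them independently according to the combination. By Hoeffding's inequality, with positive probability their average is within $\eta/10$ of the combination in every coordinate. Hence the admissible vectors have an $\eta$-net in the maximum norm whose size has logarithm $O(\ell\log^2m/\eta^2)=O(r^5)$.

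Let the values of $\tau$ be independent and uniform in $(0,1]$. For a net point $s'$, each event $|s'(p)-\tau(p)|\le2\xi$ has probability at most $4\xi$. By \eqref{eq:chernoff}, the probability that $24\xi m$ of them occur is at most $2^{-24\eta m}=2^{-24r^5\log m}$. By a union bound, $\tau$ fails to be generic for $A$ with probability at most $1/(6(m+2))$.

Choose the least $f$ such that $2^f$ exceeds the number of sets $A$. By Lemma~\ref{lem:digraph}, $\log f=O(\gamma\log m)$. Draw $\tau_1,\dots,\tau_M$ independently. By \eqref{eq:chernoff}, at least $f$ of them fail for a given $A$ with probability at most $2^{-f}$. A union bound over $A$ concludes the proof.
\end{proof}

A \emph{name} is a pair $y=(p,F)$, where $p$ is a core and $F\subseteq[M]$ has size at most $f$. Let $Y$ be the set of names. If $T$ is a set of at most $m$ names and $A$ is the set of their cores, we define
\[
j(T)=\bigl(q(A),\ \{i\in[M]:\tau_i\text{ is not generic for }A\}\bigr).
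\]
By \eqref{eq:succ}, no name of $T$ has the same core as $j(T)$.

\subsection{States and their labelings}
A \emph{state} consists of an index $i\in[M]$, an integer \emph{clock} $0\le n\le3/\delta$, a vector $g\in\R_{\ge0}^U$, an \emph{exemption} $a_p\ge0$ and a bit $\varphi(p)$ for every core $p$, and a set $R$ of names with distinct cores. Its \emph{mass} $\mu$ and its \emph{scores} $s$ are
\[
\mu(v)=g(v)+\frac1t\sum_{p:\,v_p=v}a_p,\qquad s(p)=n\delta+\langle w_p,\mu\rangle .
\]
Let $\tilde w_p$ be $w_p$ with all entries below $1/m$ replaced by $0$. The \emph{truncated score} and the \emph{default bit} of $p$ are
\[
\tilde s(p)=n\delta+\langle w_p,g\rangle+\langle\tilde w_p,\mu-g\rangle,\qquad \tilde\varphi(p)=\one[\tilde s(p)<\tau_i(p)].
\]
A state must satisfy the following conditions.
\begin{enumerate}[(S1),nosep]
\item $|\mu|\le n$, $|a|\le8t$, $|\supp g|\le32\eta m$, and $a_p\ge1$ for the core $p$ of every name in $R$.
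\item If $\varphi(p)=1$ then $s(p)-a_p\le\tau_i(p)+\eps$. If $\varphi(p)=0$ then $s(p)\ge\tau_i(p)$.
\item At most $56r^6$ cores are \emph{exceptional}, meaning that $a_p>0$ or $\varphi(p)\ne\tilde\varphi(p)$.
\end{enumerate}
Note that $|a|\le8t$ implies
\begin{equation}\label{eq:trunc}
\tilde s(p)\le s(p)\le\tilde s(p)+\eps ,
\end{equation}
so the default bit always satisfies (S2).

The \emph{labeling} of a state gives the value $*$ to the names in $R$. Any other name $(p,F)$ gets $0$ if $i\in F$, and $\varphi(p)$ otherwise. Let $\cD$ consist of these labelings together with $\one$. No state has labeling $\one$, since some names have $i\in F$.

The \emph{rank} of a state is the pair $(n,|\varphi^{-1}(0)|)$, ordered lexicographically. The rank of a labeling is the largest rank of a state that gives it. We order $\cD$ by decreasing rank, break ties arbitrarily, and put $\one$ last.

\begin{lemma}\label{lem:step}
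If the labeling of a state has value $1$ at $j(T)$, then some state of larger rank has the same labels on $T$ and the label $*$ at $j(T)$.
\end{lemma}
\begin{proof}
Let $A$ be the set of cores of $T$, and write $q=q(A)$ and $\tau=\tau_i$. By assumption, $\tau$ is generic for $A$ and $\varphi(q)=1$. The new state keeps $i$ and the bits $\varphi(p)$ for $p\in A$, and it replaces $R$ by $(R\cap T)\cup\{j(T)\}$. These names have distinct cores, and the labels on $T\cup\{j(T)\}$ are as required. It remains to choose the other data.

First suppose that $s(q)>2+\eps$. Then $a_q>1$ by (S2), so $q$ is already exceptional. We change $\varphi(q)$ to $0$ and nothing else. Conditions (S1)--(S3) still hold and the rank increases.

Now suppose that $s(q)\le2+\eps\le5/2$. Then $(n+1)\delta\le3$. By \eqref{eq:succ} and $|\mu|\le3/\delta\le2^\ell$, the load of $\mu$ on $A$ is at most $6$. We proceed in four steps, and until the last one we maintain (S2) only on $A$.

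\emph{Step 1: restriction.} For every $p\notin A$, add $a_p/t$ to $g(v_p)$ and set $a_p=0$. Then set $g$ to zero outside $\supp\omega_A$. The scores on $A$ and the load are unchanged, and $|\mu|$ does not increase. As long as $a$ is supported on $A$, the sum $|a|$ is at most $t$ times the load.

\emph{Step 2: advancing the clock.} Let $A'$ be the set of $p\in A$ with $\varphi(p)=1$ and $s(p)\ge\tau(p)$. At most $6tr$ of these have $a_p>1/r$. The others satisfy $|s(p)-\tau(p)|\le2/r$ by (S2), so by \eqref{eq:generic} there are at most $48m/r$ of them. Thus $|A'|\le54r^6=\kappa t$. Take $b$ from Lemma~\ref{lem:cascade}, add $\delta b$ to $a$, and set the clock to $n+1$.

For $p\in A'$, both $s(p)$ and $a_p$ increase by exactly $\delta b_p$. Every score increases, by at most $\delta(1+2e^\kappa)\le\eps$. Hence (S2) still holds on $A$. The load and $|\mu|$ increase by at most $\eps$.

\emph{Step 3: sparsification.} For $p\in A$, let $\lambda_p=1$ if $p$ is the core of a name in $R\cap T$, and $\lambda_p=0$ otherwise. Consider the pairs $(g,a)$, supported on $\supp\omega_A$ and on $A$ respectively, such that
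\[
g\ge0,\qquad a\ge\lambda,\qquad \langle\omega_A,\mu\rangle\le7,\qquad |\mu|\le n+\tfrac12,
\]
and such that (S2) holds on $A$ with clock $n+1$. They form a polytope, which is nonempty by Step 2. Take a vertex that minimizes $|a|$. Its score vector on $A$ is admissible, and $|a|\le7t$. Call $p\in A$ \emph{tight} if its inequality in (S2) is an equality.

If $a_p>\lambda_p$, then $\varphi(p)=1$ and $p$ is tight. Otherwise we could lower $a_p$ slightly and raise $g(v_p)$ so as to keep $\mu$ fixed. At a vertex, the number of variables above their lower bounds is at most the number of tight cores plus two. Therefore $|\supp g|$ is at most two plus the number of tight cores with $a_p=\lambda_p$. At most $7t$ cores have $\lambda_p=1$, and a tight core with $a_p=0$ has $|s(p)-\tau(p)|\le\eps\le\eta$. By \eqref{eq:generic},
\[
|\supp g|\le2+7t+24\eta m\le32\eta m .
\]
Let $X$ be the set of $p\in A$ with $a_p>0$ or $|s(p)-\tau(p)|\le\eps$. At most $7tr$ cores have $a_p>1/r$. A core with $0<a_p\le1/r$ is tight, so all the other members of $X$ have $|s(p)-\tau(p)|\le2/r$. By \eqref{eq:generic}, $|X|\le55r^6$.

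\emph{Step 4: marking.} Set $a_q=1$. By \eqref{eq:succ} this does not change the scores on $A$. Now $|\mu|\le n+1$ and $|a|\le8t$, so (S1) holds. Give every core outside $A$ its default bit, so that (S2) holds everywhere. If $p\in A\setminus X$, then either $\varphi(p)=1$ and $s(p)<\tau(p)$, or $\varphi(p)=0$ and $s(p)>\tau(p)+\eps$. In both cases $\varphi(p)=\tilde\varphi(p)$ by \eqref{eq:trunc}. So all exceptional cores lie in $X\cup\{q\}$, and (S3) holds. The clock has increased, and hence so has the rank.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gadget}]
For (1) with $h\ne\one$, apply Lemma~\ref{lem:step} to a state of largest rank with labeling $h$. For $h=\one$, choose an index $i$ that lies in none of the sets $F$ of the names in $T\cup\{j(T)\}$. This is possible since $(m+1)f<M$. Consider the state with this $i$, with $n$, $g$ and $a$ zero, with $\varphi\equiv1$, and with $R=\varnothing$. It labels $T\cup\{j(T)\}$ by $1$, so Lemma~\ref{lem:step} applies again.

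Property (2) holds because $|R|\le|a|\le8t$.

For (3), fix at most $2m^2$ names. The labeling on them is determined by $i$, by which of them lie in $R$, by which of their cores have a non-default bit, and by the default bits of their cores. The first three take $O(\log M+r^6\log m)$ bits. For these cores $p$, the supports of the $w_p$ cover at most $m^{\ell+4}$ vertices, and the supports of the $\tilde w_p$ cover at most $m^{\log m+4}$ vertices. The relevant parts of $\supp g$ and $\supp(\mu-g)$ are thus specified by
\[
O(\eta m\cdot\ell\log m+r^6\log^2m)=O(r^6\log^2m)
\]
bits. Given these and $i$, the default bits are the signs of at most $2m^2$ fixed affine functions of $O(r^6)$ real variables. Such functions have $m^{O(r^6)}$ sign patterns.
\end{proof}

\section{A chordal graph of copies of the gadget}\label{sec:blocks}
This section builds the structure along which the gadget is glued. From now on $T$ always denotes a set of at most $m$ names, and $T^+=T\cup\{j(T)\}$. A name $y$ is \emph{free over} $P\subseteq Y$ if $y=j(T)$ for some $T\supseteq P\setminus\{y\}$.

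Suppose we are given a compact metrizable group $G$ and a closed subgroup $G_y$ for each $y\in Y$. A \emph{site} with name $y$ is a pair $(y,uG_y)$ with $u\in G$. The \emph{block} of $u$ is $\blk(u)=\{(y,uG_y):y\in Y\}$. Let $\Gamma$ be the graph in which two distinct sites are adjacent if they lie in a common block, that is, if their cosets intersect. The sites of a clique have distinct names, so every block is a maximal clique.

\begin{proposition}\label{prop:blocks}
Let $E=(\mathbb Z/2)^k$ for some $k\ge1$. There are such groups $G$ and $G_y$, and continuous homomorphisms $e_y\colon G\to E$, with the following properties.
\begin{enumerate}[(1),nosep]
\item $\Gamma$ is chordal, and every clique is contained in a block.
\item Let $u\ne u'$, and let $P$ be a set of names of sites in $\blk(u)\cap\blk(u')$. Then $|P|\le m+1$, and $e_y(u)=e_y(u')$ for every $y\in P$ that is not free over $P$.
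\item For all $T$ and $e\in E$ there is $z\in\bigcap_{y\in T^+}G_y$ with $e_{j(T)}(z)=e$ and $e_y(z)=0$ for all $y\in T$.
\end{enumerate}
\end{proposition}

Let $H$ be a group generated by distinct involutions indexed by a finite set $\Lambda$. For $\alpha\subseteq\Lambda$, let $H[\alpha]$ be the subgroup generated by those indexed by $\alpha$. A \emph{coset cycle} of length $n\ge2$ is a cyclic sequence $(u_i,\alpha_i)_{i\in\mathbb Z/n}$ such that, for all $i$,
\[
u_{i+1}\in u_iH[\alpha_i]\qquad\text{and}\qquad u_iH[\alpha_{i-1}\cap\alpha_i]\ \cap\ u_{i+1}H[\alpha_i\cap\alpha_{i+1}]=\varnothing .
\]

\begin{theorem}[\citealp{Otto}]\label{thm:otto}
For every finite such $H$ and every $N$ there is a finite group, generated by involutions indexed by $\Lambda$, that has no coset cycle of length at most $N$ and maps onto $H$ by a homomorphism preserving the generators.
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:blocks}]
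Let $\Lambda$ consist of $k$ generators for each $T$. Let $H_1=(\mathbb Z/2)^\Lambda$, viewed as a product of one copy of $E$ for each $T$. For $N\ge2$, obtain $H_N$ from $H_{N-1}$ by Theorem~\ref{thm:otto}. Let $G$ be the inverse limit, and let $G[\alpha]$ be the inverse limit of the groups $H_N[\alpha]$. Put $G_y=G[\Lambda_y]$, where $\Lambda_y$ consists of the generators of all $T$ with $y\in T^+$. Let $e_y(u)$ be the sum, over all $T$ with $j(T)=y$, of the $T$-components of the image of $u$ in $H_1$. Property (3) holds with $z$ a product of generators of $T$.

An element $u$ of $H_N[\alpha]\cap H_N[\alpha']$ outside $H_N[\alpha\cap\alpha']$ would give the coset cycle $(1,\alpha),(u,\alpha')$. Hence
\begin{equation}\label{eq:meet}
G[\alpha]\cap G[\alpha']=G[\alpha\cap\alpha'] .
\end{equation}
In (2), it follows that $u^{-1}u'$ lies in the closed subgroup generated by the generators of the sets $T$ with $P\subseteq T^+$. Since $u\ne u'$, there is such a $T$, so $|P|\le m+1$. If $y\in P$ is not free over $P$, then no such $T$ has $j(T)=y$, and so $e_y(u^{-1}u')=0$.

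For (1), we claim that there is no cyclic sequence of $n\ge3$ cosets $Z_i$, of subgroups $G[\alpha_i]$, in which any two consecutive cosets intersect but no three consecutive ones do. Otherwise, by compactness, their images in $H_N$ have the same property for some $N\ge n$. Choosing $u_i$ in the images of both $Z_{i-1}$ and $Z_i$ then gives a coset cycle in $H_N$. The claim for $n\ge4$ shows that $\Gamma$ is chordal. For $n=3$ it shows that three pairwise intersecting cosets have a common element. By \eqref{eq:meet}, a nonempty intersection of two such cosets is again one. By induction, any finite family of pairwise intersecting cosets has a common element, so every clique lies in a block.
\end{proof}

\section{The hypothesis space and its VC-dimension}\label{sec:vc}
Every site will carry a finite set of points. The next lemma describes how these are labeled.

\begin{lemma}\label{lem:fibre}
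For every $b\ge3$ there are a finite set $W$, a group $E=(\mathbb Z/2)^k$, and disjoint $b$-element sets $W_e^+,W_e^-\subseteq W$ for each $e\in E$, such that:
\begin{enumerate}[(1),nosep]
\item $|W_e^+\cap W_{e'}^+|\le2$ whenever $e\ne e'$;
\item every $Z\subseteq W$ contains $W_e^+$ and avoids $W_e^-$ for at most $2^{-b}|E|$ values of $e$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $|W|=n$ be a large power of two and $|E|=2^{b+1}n$. Choose the pairs independently and uniformly. Property (1) fails with probability $O_b(|E|^2/n^3)=o(1)$. A fixed $Z$ separates a given pair with probability at most $(1+o(1))4^{-b}\le2^{-b}/6$. By \eqref{eq:chernoff}, it violates (2) with probability at most $2^{-2n}$, and there are $2^n$ sets $Z$.
\end{proof}

Fix $b$, and apply Proposition~\ref{prop:blocks} to this $E$. Let $V_b$ be the set of pairs $(x,w)$, where $x$ is a site and $w\in W$. For $u\in G$, let $S(u)$ be the sample that, at each site $x\in\blk(u)$ with name $y$, labels $\{x\}\times W^+_{e_y(u)}$ positively and $\{x\}\times W^-_{e_y(u)}$ negatively. Let $G^0$ be the intersection of the kernels of the $e_y$. It is an open normal subgroup, and it acts on $V_b$ by left multiplication of cosets. The goal of this section is to realize all these samples in a space of small dimension.

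\begin{theorem}[VC-dimension of the glued space]\label{thm:vc}
There is a Borel hypothesis space $\cC_b=\{c_u:u\in G\}$ on $V_b$ such that $c_u$ realizes $S(u)$ and $zc_u=c_{zu}$ for all $z\in G^0$. The VC-dimension of $\cC_b\cup\{\varnothing\}$ is $O(r^6\log^2r)$, uniformly in $b$.
\end{theorem}

\subsection{Passing a labeling through a clique}
For $P\subseteq Y$ and $h\in\cD$, define $\Pi_Ph$ as follows. Restrict $h$ to $P$, and change $1$ to $*$ at every name of $P$ that is free over $P$. Then take the first member of $\cD$ that extends the result. Such a member exists, because by Theorem~\ref{thm:gadget}(1) each change can be made within $\cD$ without affecting the rest of $P$. For a clique $P$, we write $\Pi_P$ for the operator of its set of names.

\begin{lemma}\label{lem:pi}
The labeling $\Pi_Ph$ does not take the value $1$ at any name free over $P$. If $P\subseteq P'$, then $\Pi_{P'}\Pi_P=\Pi_P=\Pi_P\Pi_{P'}$.
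\end{lemma}
\begin{proof}
The first claim holds on $P$ by definition. If it failed at a name outside $P$, then Theorem~\ref{thm:gadget}(1) would give an earlier labeling with the same restriction to $P$.

A name free over $P'$ is free over $P$. So $\Pi_{P'}$ changes no value of $\Pi_Ph$ to $*$, and $\Pi_Ph$ is already the first extension of its restriction to $P'$. This gives the first identity. For the second, any change that $\Pi_{P'}$ makes on $P$ is also made by $\Pi_P$.
\end{proof}

\subsection{Regions and chains}
For a clique $P$, let $K(P)$ be the set of sites $x$ such that $P\cup\{x\}$ is a clique. A \emph{region} is a nonempty connected set $C$ of sites such that $N(C)$ is a clique. For example, the components left by deleting a clique are regions.

\begin{lemma}\label{lem:region}
Let $C$ be a region and $P=N(C)$. Then $C$ meets $K(P)$. Every component $C'$ of $C\setminus K(P)$ is a region with $N(C')\subseteq K(P)$ and $P\not\subseteq N(C')$.
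\end{lemma}
\begin{proof}
Choose $x\in C$ with the most neighbors in $P$. Suppose that $z\in P$ is not adjacent to $x$, and take a shortest path from $x$ to $z$ in $C\cup\{z\}$. By Lemma~\ref{lem:chordal}(1), the vertex before $z$ is adjacent to every neighbor of $x$ in $P$. It is also adjacent to $z$, which contradicts the choice of $x$.

Clearly $N(C')\subseteq K(P)$. Suppose that $x,x'\in N(C')$ are not adjacent. Then neither is in $P$, and some induced path joins them through $C'$. By Lemma~\ref{lem:chordal}(1) its interior lies in $K(P)$, a contradiction. So $C'$ is a region. By the first claim it meets $K(N(C'))$. Since it avoids $K(P)$, we have $P\not\subseteq N(C')$.
\end{proof}

Let $x$ be a site of a region $C$. The \emph{chain of $(C,x)$} starts with $C_0=C$. Write $P_i=N(C_i)$. If $x\in K(P_i)$ the chain stops, and otherwise $C_{i+1}$ is the component of $C_i\setminus K(P_i)$ that contains $x$.

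\begin{lemma}\label{lem:finite}
Every chain is finite.
\end{lemma}
\begin{proof}
Suppose not. Since the regions decrease, each site lies in $P_i$ for an interval of indices $i$. The sites for which this interval is infinite form a clique $P_\infty$, which is finite and hence contained in $P_i$ for all large $i$. Fix such an $i$. By Lemma~\ref{lem:region} there is $z\in P_i\setminus P_\infty$. A path from $z$ to $x$ in $C_i\cup\{z\}$ avoids $P_\infty$, so it meets only finitely many of the cliques of the chain. But it must meet $N(C_{i'})$ for every $i'\ge i$.
\end{proof}

If the cliques of the chain are $P_0,\dots,P_n$, put $\Phi_{C,x}=\Pi_{P_n}\cdots\Pi_{P_0}$.

\begin{lemma}\label{lem:nested}
Let $x\in D\subseteq C$, where $C$ and $D$ are regions with $N(C)\subseteq N(D)$. Then $\Phi_{C,x}=\Phi_{D,x}\Pi_{N(C)}$, and the last clique of the chain of $(C,x)$ is contained in that of $(D,x)$.
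\end{lemma}
\begin{proof}
Let $P=N(C)$ and $P'=N(D)$. Then $K(P')\subseteq K(P)$ and $\Pi_{P'}\Pi_P=\Pi_P$. We use induction on the length of the chain of $(D,x)$. If $x\in K(P')$, then both chains stop at once and we are done. Otherwise let $D'$ be the next region after $D$, so that $\Phi_{D,x}\Pi_P=\Phi_{D',x}\Pi_P$. If $P\subseteq N(D')$, apply the induction hypothesis to $D'$. If not, then $D'$ avoids $K(P)$, while $N(D')\subseteq K(P)$. So $D'$ is also the next region after $C$, and the two chains coincide from there on.
\end{proof}

\subsection{The hypotheses}
Fix $u\in G$. We declare some sites \emph{active} and give each active site a \emph{key} in $E$. A site of $\blk(u)$ with name $y$ is active and has key $e_y(u)$. Sites outside the component of $\Gamma$ that contains $\blk(u)$ are inactive. For any other site $x$, with name $y$, let $C$ be its component in $\Gamma-\blk(u)$. We call the chain of $(C,x)$ the \emph{chain from $u$ to $x$}, and we put $h_{u,x}=\Phi_{C,x}\one$. The site $x$ is active if $h_{u,x}(y)=1$. Its key is then $e_y(u')$, where $\blk(u')$ is any block that contains $x$ and the last clique of the chain. This is well defined by Lemma~\ref{lem:pi} and Proposition~\ref{prop:blocks}. Finally, let
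\[
c_u=\{(x,w): x\text{ is active with some key $e$, and }w\in W_e^+\}.
\]
Clearly $c_u$ realizes $S(u)$. Left multiplication by $z\in G^0$ preserves $\Gamma$, the names and the maps $e_y$, so $zc_u=c_{zu}$.

The space is Borel for the following reason. The sites form a compact metrizable space on which ``equal or adjacent'' is a closed relation. Encode cliques as $Y$-indexed tuples of sites and blanks. A site $z$ lies in $P_{i+1}$ if and only if $z\in K(P_i)$ and some path outside $K(P_i)$ joins $x$ to a neighbor of $z$. This relation between $x$, $P_i$ and $z$ is $\sigma$-compact, and so are its projections. Hence the map $(x,P_i)\mapsto P_{i+1}$ has a Borel graph and is Borel. The same holds for $(x,u)\mapsto P_0$. Having a given key is a closed condition on $x$ and the last clique. Thus membership in $c_u$ is Borel jointly in $u$ and the point.

We next show that a block shields what lies behind it. Let $Q=\blk(u_Q)$ be a block in the same component of $\Gamma$ as $\blk(u)$. Since $Q$ is a clique, the chains from $u$ to the sites of $Q\setminus\blk(u)$ are initial parts of a single one, which we call the \emph{chain from $u$ to $Q$}. It is empty if $u=u_Q$. Each of its regions $C_i$ meets $Q$, so
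\begin{equation}\label{eq:behind}
Q\setminus C_i\subseteq N(C_i).
\end{equation}
Its last clique $P$ satisfies $Q\subseteq K(P)$, and so $P\subseteq Q$. Let $h_{u,Q}\in\cD$ be the result of applying the operators of this chain to $\one$.

\begin{lemma}\label{lem:shield}
Let $x$ be a site with name $y$ in the component of $\Gamma$ that contains $Q$ and $\blk(u)$.
\begin{enumerate}[(1),nosep]
\item Let $x\in Q$. If $h_{u,Q}(y)=0$, then $x$ is inactive. If $h_{u,Q}(y)=1$, then $x$ is active with key $e_y(u_Q)$.
\item Let $x$ lie in a component $D$ of $\Gamma-Q$ that avoids $\blk(u)$. Then $h_{u,x}=\Phi_{D,x}h_{u,Q}$. If $x$ is active, its key depends only on $D$ and $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The chain to $x$, taken to be empty if $x\in\blk(u)$, is an initial part of the chain to $Q$. By \eqref{eq:behind}, all the later cliques contain $x$. Their operators can change the value at $y$ only from $1$ to $*$. This proves the claims about activity. If the final value is $1$, then $y$ is free over none of the later cliques. By Lemma~\ref{lem:region}, any two consecutive cliques of the chain lie in a common block. So there is a sequence of blocks, starting with one that defines the key of $x$ and ending with $Q$, in which consecutive blocks share one of the later cliques. By Proposition~\ref{prop:blocks}(2), $e_y$ is constant along this sequence.

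(2) Let $C_i$ and $P_i$ be the regions and cliques of the chain from $u$ to $x$. Put $h_i=\Pi_{P_i}\cdots\Pi_{P_0}\one$ and $h_{-1}=\one$. We have $D\subseteq C_0$. Let $i$ be the last index with $D\subseteq C_i$. Then $D$ meets $K(P_i)$, so $P_i\subseteq N(D)$. Lemma~\ref{lem:nested} gives $h_{u,x}=\Phi_{D,x}h_i$. It also shows that the key can be read from any block containing $x$ and the last clique of the chain of $(D,x)$.

If $C_i$ meets $Q$, put $i'=i$. Otherwise $C_i=D$ and $P_i=N(D)$, and we put $i'=i-1$. In both cases $h_{u,x}=\Phi_{D,x}h_{i'}$, and the regions $C_0,\dots,C_{i'}$ meet $Q$, so they begin the chain to $Q$. Moreover $N(D)\subseteq K(P_{i'})$, where $K(P_{-1})$ is read as $\blk(u)$. The later regions of the chain to $Q$ therefore avoid $N(D)$. Since $N(D)\subseteq Q$, their cliques contain $N(D)$ by \eqref{eq:behind}. Lemma~\ref{lem:pi} now gives $\Pi_{N(D)}h_{u,Q}=\Pi_{N(D)}h_{i'}$. This suffices, because $\Pi_{N(D)}$ is the first operator applied in $\Phi_{D,x}$.
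\end{proof}

\subsection{Proof of Theorem~\ref{thm:vc}}
Only the bound on the dimension remains. We first find a balanced separator.

\begin{lemma}\label{lem:centroid}
For any $k\ge1$ points of $V_b$ whose sites lie in one component of $\Gamma$, there is a block $Q$ in that component such that every component of $\Gamma-Q$ carries at most $k/2$ of the points.
\end{lemma}
\begin{proof}
It suffices to find a clique with this property and extend it to a block. Suppose that every clique $P$ of the component is avoided by a finite connected set $Z(P)$ carrying more than $k/2$ of the points. These sets intersect pairwise. Let $F_0=\varnothing$, and let $F_{i+1}$ be the union of $F_i$ and of the sets $Z(P)$ over all cliques $P\subseteq F_i$. Let $n=|Y|$. Every clique $P\subseteq F_{n+1}$ has at most $n$ sites, so $P\cap F_i=P\cap F_{i+1}$ for some $i\le n$. Then $Z(P\cap F_i)$ lies in $F_{n+1}$ and avoids $P$. This contradicts Lemma~\ref{lem:chordal}(2) for the finite graph induced by $F_{n+1}$.
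\end{proof}

Suppose that $\cC_b\cup\{\varnothing\}$ shatters $k$ points, where $1\le k\le m$. Some $c_u$ contains them all, so their sites lie in one component of $\Gamma$. Take $Q$ from Lemma~\ref{lem:centroid}. Every component $D$ of $\Gamma-Q$ has $|N(D)|\le m+1$. Indeed, by Lemma~\ref{lem:region} some block other than $Q$ contains $N(D)$, and Proposition~\ref{prop:blocks}(2) applies. Collect the names of the sites of $Q$ that carry one of the points, and the names of $N(D)$ for every $D$ that carries one. This gives a set $Y_0$ of at most $k(m+1)\le2m^2$ names.

If $\blk(u)$ lies in another component of $\Gamma$, then $c_u$ has empty trace. Otherwise $\blk(u)$ meets at most one component $D_u$ of $\Gamma-Q$. There are at most $k+1$ possibilities for the set of points carried by $D_u$, and at most $2^{k/2}$ traces on this set. By Lemma~\ref{lem:shield}, the trace on the other points is determined by the restriction of $h_{u,Q}$ to $Y_0$, except at the sites of $Q$ where $h_{u,Q}$ takes the value $*$. There are at most $8r^5$ such sites. At each of them there are at most $(k+1)^3$ traces, by Lemma~\ref{lem:fibre}(1). Theorem~\ref{thm:gadget}(3) therefore yields
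\[
2^k\le1+(k+1)\cdot2^{k/2}\cdot2^{L}\cdot(k+1)^{24r^5}.
\]
Hence $k=O(r^6\log^2r)$. For large $r$ this bound is below $m$, so no larger set is shattered either. \qed

\section{Lower bounds for sample compression}\label{sec:lower}
In this section we show that no measurable or invariant reconstructor of size $m$ serves all the samples $S(u)$.

\begin{proposition}\label{prop:lower}
Let $\beta$ be a reconstructor of size $m$ on $V_b$ with side information $I$, and suppose that $|I|(2b|Y|+1)^m<2^b$. If $\beta$ is measurable, or is preserved by $G^0$, then it fails to serve some $S(u)$.
\end{proposition}
\begin{proof}
Order $W$. An example of $S(u)$ is specified by its \emph{position}, which consists of a name, a sign and a number in $[b]$. Fix a list of at most $m$ positions and an $\iota\in I$. Let $T$ be the set of names in the list, and let $\sigma(u)$ be the corresponding list of examples of $S(u)$. Let $x(u)$ be the site of $\blk(u)$ with name $j(T)$, and put
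\[
Z(u)=\{w\in W:\beta(\sigma(u),\iota,(x(u),w))=+\}.
\]
Let $\mathcal A$ be the set of $u$ such that $Z(u)$ contains $W_e^+$ and avoids $W_e^-$ for $e=e_{j(T)}(u)$. If this list and $\iota$ reconstruct $S(u)$, then $u\in\mathcal A$.

The set $\mathcal A$ is measurable for the completed Haar probability measure of $G$. If $\beta$ is measurable, this is because $\sigma(u)$, $x(u)$ and $e_{j(T)}(u)$ are continuous in $u$. If $\beta$ is preserved by $G^0$, it is because $\mathcal A$ is a union of cosets of that open subgroup.

For $e\in E$ take $z_e$ from Proposition~\ref{prop:blocks}(3). Replacing $u$ by $uz_e$ changes neither $\sigma(u)$ nor $x(u)$, and hence not $Z(u)$. It adds $e$ to $e_{j(T)}(u)$. By Lemma~\ref{lem:fibre}(2), for every $u$ we have $uz_e\in\mathcal A$ for at most $2^{-b}|E|$ values of $e$. Haar measure is right-invariant, so $\mathcal A$ has measure at most $2^{-b}$. There are at most $|I|(2b|Y|+1)^m$ choices of the list and of $\iota$, so the corresponding sets $\mathcal A$ do not cover $G$.
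\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V$ be the disjoint union of the sets $V_b$ for $b\ge3$, and let $\cC=\bigcup_b\cC_b$. This space is Borel. A shattered set is contained in a hypothesis, hence in one $V_b$, and it is then shattered by $\cC_b\cup\{\varnothing\}$. By Theorem~\ref{thm:vc}, the VC-dimension is at most $Cr^6\log^2r$ for an absolute constant $C$. Given $d$, take the largest $r$ for which this is at most $d$. Then $m=r^7=\Omega(d^{7/6}/\log^{7/3}d)$.

Let $\beta$ be a measurable or invariant reconstructor of size $m$. The set $Y$ does not depend on $b$, so the inequality of Proposition~\ref{prop:lower} holds for all large $b$. The group $G^0$ of the part $V_b$ acts by automorphisms that fix all points and hypotheses of the other parts. An invariant $\beta$ is therefore preserved by it for all large $b$. In both cases $\beta$ fails to serve some realizable sample $S(u)$.
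\end{proof}

\begin{corollary}[Local schemes on finite spaces]\label{cor:local}
For every large $d$ and every finite set $I$, there is a finite hypothesis space of VC-dimension at most $d$ on which every local LSCS with side information $I$ has size $\Omega(d^{7/6}/\log^{7/3}d)$.
\end{corollary}
\begin{proof}
Choose $r$ as above and $b$ as in Proposition~\ref{prop:lower}. Take one $u$ from each of the finitely many cosets of $G^0$, and restrict $\cC_b$ to the points of these samples $S(u)$. A local reconstructor of size $m$ for this finite space extends to a local one on $V_b$, by answering $-$ on all inputs of a new pattern type. The extension is preserved by $G^0$. If it served the chosen samples, it would serve every $S(u)$, contrary to Proposition~\ref{prop:lower}.
\end{proof}

\end{document}
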